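# Noisy Population Recovery Has Quadratic Sample Complexity at Low Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of learning a distribution on $k$ unknown binary strings of length $n$ from samples whose bits are flipped independently with probability $\delta$. For every $\delta$ between $1/k$ and a small absolute constant, we prove that $O(\delta k^2(\log n+\log^6k)/\varepsilon^2)$ samples suffice for total variation error $\varepsilon$. Conversely, for $n\ge k^3$, estimating the probability of a single string already requires $\Omega(\delta k^2\log n/\varepsilon^2)$ samples. The optimal exponent of $k$ is therefore exactly two on an interval of constant noise rates. When the support is known, the sample complexity on this interval is $\Theta((k+\delta k^2)/\varepsilon^2)$.

## 1 Introduction

The subject of this paper is *noisy population recovery* [9, 19]. An unknown distribution $\pi$ on $\{0,1\}^n$ is supported on at most $k$ strings, and the learner receives independent samples from
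$$
T_\delta\pi(z)=\sum_x\pi(x)\,\delta^{d(x,z)}(1-\delta)^{n-d(x,z)}.
$$
Here $d$ is the Hamming distance and $\delta\in(0,1/2)$ is a known flip probability. The task is to estimate every probability $\pi(x)$ to accuracy $\varepsilon$. Two features make this difficult. First, the strings may be close to one another, so a sample need not identify its source. Second, signed combinations of noisy strings can nearly cancel, so distant populations can produce similar data.

The first polynomial bound for every fixed noise rate is due to De, Saks and Tang [8]. Their algorithm has complexity
$$
\mathrm{poly}\Big((k/\varepsilon)^{\widetilde O((1-2\delta)^{-4})},\,n\Big).
$$
This leaves open which polynomial is the right one. Without noise, order $k/\varepsilon^2$ samples suffice even in total variation. To our knowledge, the optimal exponent of $k$ has not been determined for any fixed $\delta>0$.

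We determine it for all sufficiently small $\delta$. The exponent jumps to two as soon as noise is present, and it remains two throughout an interval $(0,\delta_0]$. For large $n$, our bounds match up to absolute constants in all four parameters. The results concern samples only, since our estimator is not computationally efficient. The constant $\delta_0$ given by the proof is very small.

### 1.1 Main Contributions

1. **Sign statistics with optimal variance.** Theorem 3.4 shows that every assignment of signs to $N$ strings is realized, with constant margin, by the mean of a statistic of one noisy sample. The second moment of this statistic is $O(1+\delta N)$. This yields the sharp Hellinger inequality
$$
H^2(T_\delta\pi,T_\delta\pi')\gtrsim\frac{\|\pi-\pi'\|_1^2}{1+\delta k}.
$$

2. **Minimax rates for an unknown support.** For $1/k\le\delta\le\delta_0$ and $n\ge k^3$, Theorem 3.9 bounds the sample complexity $m$ by
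$$
\frac{\delta k^2\log n}{\varepsilon^2}\lesssim m\lesssim\frac{\delta k^2(\log n+\log^6k)}{\varepsilon^2}.
$$
The bounds hold for both pointwise and total variation error.

3. **Minimax rates for a known support.** The same theorem gives the rate $(k+\delta k^2)/\varepsilon^2$, without logarithmic factors. The transition from linear to quadratic complexity occurs at $\delta\asymp1/k$.

4. **Gaussian noise.** Corollary 3.11 gives the quadratic rate for mixtures of spherical Gaussians with means in $\{0,1\}^n$ and fixed standard deviation at most $1/60$.

### 1.2 Related Works

**Population recovery.** Mixtures of noisy strings were studied by Kearns et al. [11], whose algorithms take time exponential in $k$. The present formulation is due to Dvir, Rao, Wigderson and Yehudayoff [9]. Table 1 lists the subsequent bounds. The first three also bound the running time. Erasure noise is treated in [2, 7, 15, 17], and deletion noise in [1].

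| Setting | Complexity bound | References |
|---|---|---|
| $k$ strings, fixed $\delta<1/2$ | $\mathrm{poly}(k^{\log k},n,1/\varepsilon)$ | [19] |
| $k$ strings, fixed $\delta<1/2$ | $\mathrm{poly}(k^{\log\log k},n,1/\varepsilon)$ | [13] |
| $k$ strings, fixed $\delta<1/2$ | $\mathrm{poly}((k/\varepsilon)^{\widetilde O((1-2\delta)^{-4})},n)$ | [8] |
| Unrestricted support, fixed $\delta$ and small fixed $\varepsilon$ | $\exp(\Theta(n^{1/3}))$ | [7, 17] |
| $k$ strings, $1/k\le\delta\le\delta_0$, large $n$ | $\Theta(\delta k^2\log n/\varepsilon^2)$ | Theorem 3.9 |

*Table 1: Complexity of population recovery under bit flips.*

**Techniques.** Lovett and Zhang [13] introduced reverse Bonami–Beckner inequalities for sparse functions and localized samples by nearest-neighbor comparisons. De, Saks and Tang [8] combined this localization with Möbius inversion on the subsets of support strings. We use variants of both ideas. Our negative-moment inequality is of the same type as reverse hypercontractivity [4, 16], and is likewise proved by tensorization. The splitting of one sample into several is an instance of the extremal property of randomized response [10]. We also use Bondy's theorem [3], region growing [12], median-of-means estimation [14] and minimum-distance estimation [20]. The lower bound for an unknown support follows the method used for linear functionals of sparse vectors [5, 6].

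**Organization of the paper.** Section 2 fixes the notation and the observation model. Section 3 states the results. All proofs are in the Appendix.

## 2 Background

This section defines the complexities that we study and two tools for handling a noisy sample.

### 2.1 General Notation

We identify strings with subsets of $[n]$. The string with a single one in position $i$ is $e_i$, and $B(x,r)$ is the closed Hamming ball. For $S\subseteq[n]$, we write $t^S=\prod_{i\in S}t_i$ and $\partial_S=\prod_{i\in S}\partial_i$. A polynomial is *multi-affine* if it is a linear combination of the $t^S$. The squared Hellinger distance is $H^2(p,q)=\sum_z(\sqrt{p(z)}-\sqrt{q(z)})^2$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants.

### 2.2 Assumptions

We fix the following constants, which have not been optimized:
$$
K=2^{26},\qquad a=2^{-70},\qquad\tau=2^{-145},\qquad\delta_0=\tau^4.
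$$

**Assumption N.1.** The flip probability satisfies $0<\delta\le\delta_0$.

No assumption is made on the geometry of the support or on the smallest nonzero probability.

### 2.3 Sample Complexity of Population Recovery

**Definition 2.1 (Sample Complexity).** For $p\in\{1,\infty\}$, let $m_p(n,k,\delta,\varepsilon)$ be the least number of samples from $T_\delta\pi$ with which some estimator achieves $\|\hat\pi-\pi\|_p\le\varepsilon$ with probability at least $2/3$, for every $\pi$ supported on at most $k$ strings. Let $m_{\rm list}(k,\delta,\varepsilon)$ be the corresponding number for $p=1$ when the estimator is given a set of at most $k$ strings containing the support, maximized over such sets and over $n$.

Estimators may be randomized. The usual formulation of the problem is $p=\infty$, and $m_\infty\le m_1$.

### 2.4 Split Samples and Local Energies

**Lemma 2.2 (Splitting a Sample).** Under Assumption N.1, there is a randomized map with the following property. For every source string $y$, it turns one copy of $y$ with flip probability $\delta$ into four independent copies $Z_0,Z_1,Z_2,Z_3$ with flip probabilities $\tau,\tau,\tau$ and $\delta/\tau^3$.

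A *statistic* is a real function of $(Z_0,\dots,Z_3)$. We write $\mathbb E_y$ and $\mathbb P_y$ when the source is $y$, and set $\mathbb E_\pi=\sum_y\pi(y)\mathbb E_y$.

If $Z$ is a copy of $y$ with flip probability $\sigma\le\tau$, its debiased version has coordinates $\hat Z_i=(Z_i-\sigma)/(1-2\sigma)$. The coordinates of $\hat Z-y$ are independent, centered and bounded by $2$ in absolute value. Their common variance is
$$
v=\frac{\sigma(1-\sigma)}{(1-2\sigma)^2}\le2\sigma\le\frac{a^2}{16}.\tag{1}
$$

**Definition 2.3 (Local Energy).** For a multi-affine polynomial $P$, a point $u\in\mathbb R^n$ and $s>0$, let
$$
V_s(P;u)=\sum_{S\subseteq[n]}s^{|S|}\,|\partial_SP(u)|^2.
$$

Taylor expansion at $y$ and independence give
$$
\mathbb E_yP(\hat Z)=P(y),\qquad\mathbb E_yP(\hat Z)^2=V_v(P;y),\qquad\mathbb E_yV_a(P;\hat Z)=V_{a+v}(P;y).\tag{2}
$$

## 3 Main Results

We first construct a statistic that separates two given populations. We then turn these statistics into an estimator and prove matching lower bounds.

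### 3.1 Sign Statistics with Optimal Variance

To separate $\pi$ from $\pi'$, we seek a statistic whose mean at each support string has the sign of $\pi-\pi'$. By (2), any polynomial interpolating these signs provides one. The difficulty is its variance. The first lemma controls the variance on one Hamming sphere.

**Lemma 3.1 (Interpolation on a Sphere).** Let $A\subseteq\{0,1\}^n$, let $c\in\{0,1\}^n$, and let $b\ge0$ be an integer. Suppose that $h:A\to[-1,1]$ vanishes unless $d(x,c)=b$. Then there is a multi-affine $P$ with $P=h$ on $A$ and
$$
V_{2a}(P;x)\le32^b\sum_{y\in A}K^{-d(x,y)}\qquad\text{whenever }d(x,c)=b.
$$

The factor $32^b$ is the price of a distant center. It is offset by a packing argument. Crowded neighborhoods are few, so a noisy copy can locate them accurately. A string that cannot be located accurately has few neighbors, which makes the sum above small.

**Lemma 3.2 (Locating a Center).** Every set $A$ of $N$ strings has a partition into levels $A_r$, $r\ge1$, and maps $c_r:\{0,1\}^n\to\{0,1\}^n$ such that, for every $x\in A_r$,
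$$
\sum_{y\in A}K^{-d(x,y)}\le2K^{1-r}N\qquad\text{and}\qquad\mathbb P_x\big(d(x,c_r(Z_1))\le4r\big)\ge\tfrac12.
$$

Away from its sphere, an interpolant may still have very large variance. We therefore estimate its energy from another copy and discard it when the estimate is large. The next lemma shows that large energies are rarely underestimated. There is no loss depending on the degree or the dimension, which is what allows an exact exponent.

**Lemma 3.3 (Negative Moment of the Energy).** For every nonzero multi-affine $P$ and every $y\in\{0,1\}^n$,
$$
\mathbb E_y\frac1{V_a(P;\hat Z_2)}\le\frac1{V_{a/2}(P;y)}.
$$

Because the copies are independent, discarding multiplies the mean at each string by a nonnegative number. Signs are therefore preserved, and the three lemmas combine as follows.

**Theorem 3.4 (Sign Statistics).** Let Assumption N.1 hold. For every set $A$ of $N$ strings and every $g:A\to\{-1,1\}$, there is a statistic $\Phi_{A,g}$ of $(Z_1,Z_2,Z_3)$ such that:

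1. $g(x)\,\mathbb E_x\Phi_{A,g}\ge1/4$ for every $x\in A$;
2. $\mathbb E_x\Phi_{A,g}^2\lesssim1+\delta N$ for every $x\in A$;
3. $\mathbb E_y\Phi_{A,g}^2\le2^{28}N$ for every $y\in\{0,1\}^n$.

**Corollary 3.5 (Reverse Hellinger Inequality).** Under Assumption N.1, any two distributions supported on at most $k$ strings each satisfy
$$
H^2(T_\delta\pi,T_\delta\pi')\gtrsim\frac{\|\pi-\pi'\|_1^2}{1+\delta k}.
$$
For $n\ge k\ge2$, this is optimal up to an absolute constant.

### 3.2 Sample Complexity Upper Bounds

A union bound over all supports would cost a factor of order $nk$. To avoid it, we use $Z_0$ to route a sample through a decision tree whose leaves hold sets of small diameter. Such a tree has a description of length nearly linear in $k$.

**Proposition 3.6 (A Small Family of Statistics).** Let Assumption N.1 hold, and let $n,N\ge2$. There is a family $\mathcal T$ of statistics with
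$$
\log|\mathcal T|\lesssim N(\log n+\log^6N)
$$
and the following property. For every nonempty set $A$ of at most $N$ strings and every $g:A\to\{-1,1\}$, some $\Phi\in\mathcal T$ satisfies
$$
g(x)\,\mathbb E_x\Phi\ge\tfrac18,\qquad\mathbb E_x\Phi^2\lesssim1+\delta N\qquad\text{for all }x\in A.
$$

**Theorem 3.7 (Upper Bounds).** Let Assumption N.1 hold, let $n,k\ge2$, and let $0<\varepsilon<1$. Then
$$
m_1(n,k,\delta,\varepsilon)\lesssim\frac{(k+\delta k^2)(\log n+\log^6k)}{\varepsilon^2},\qquad m_{\rm list}(k,\delta,\varepsilon)\lesssim\frac{k+\delta k^2}{\varepsilon^2}.
$$

### 3.3 Lower Bounds and Minimax Rates

The lower bounds hold at every noise rate and use only strings of weight at most one.

**Theorem 3.8 (Lower Bounds).** Let $0<\delta<1/2$, $n\ge k\ge2$ and $0<\varepsilon\le1/20$. Then
$$
m_\infty(n,k,\delta,\varepsilon)\ge\frac{\delta k^2}{36\,\varepsilon^2}\log\Big(1+\frac n{6k^2}\Big),\qquad m_{\rm list}(k,\delta,\varepsilon)\gtrsim\frac{k+\delta k^2}{\varepsilon^2}.
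$$

Together with Theorem 3.7, this gives the main result.

**Theorem 3.9 (Minimax Rates at Low Noise).** Let Assumption N.1 hold, let $k\ge2$, and let $0<\varepsilon\le1/20$.

1. If $\delta\ge1/k$ and $n\ge k^3$, then
$$
\frac{\delta k^2\log n}{\varepsilon^2}\lesssim m_\infty\le m_1\lesssim\frac{\delta k^2(\log n+\log^6k)}{\varepsilon^2}.
$$
2. If in addition $\log n\ge\log^6k$, then $m_\infty\asymp m_1\asymp\delta k^2\log n/\varepsilon^2$.
3. For every $\delta\in(0,\delta_0]$, we have $m_{\rm list}\asymp(k+\delta k^2)/\varepsilon^2$.

**Remark 3.10 (A Restriction on the Noise Is Necessary).** Take $k=2^n$, and compare the uniform distribution with the uniform distribution on even strings. Their $\ell_1$ distance is $1$. After noise, their likelihood ratio is $1+(1-2\delta)^n(-1)^{|z|}$, so their $\chi^2$ divergence is $(1-2\delta)^{2n}$. Distinguishing them takes $\Omega(k^{2\log_2(1/(1-2\delta))})$ samples. Hence Theorem 3.7 fails for every $\delta>1/4$.

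### 3.4 An Extension to Gaussian Noise

Suppose instead that the learner observes $X+\sigma G$, where $X\sim\pi$ and $G$ is an independent standard Gaussian vector. Define $m_p^{\rm G}$ as in Definition 2.1.

**Corollary 3.11 (Gaussian Mixtures with Binary Means).** Fix $0<\sigma\le1/60$. There are $c_\sigma,C>0$ such that, for $k\ge2$, $n\ge k^3$ and $0<\varepsilon\le1/20$,
$$
c_\sigma\frac{k^2\log n}{\varepsilon^2}\le m^{\rm G}_\infty\le m^{\rm G}_1\le C\,\frac{k^2(\log n+\log^6k)}{\varepsilon^2}.
$$

The binary structure matters here. For arbitrary means with constant separation, parameter estimation can require superpolynomially many samples in $k$ [18].

## 4 Conclusion

We showed that noisy population recovery has quadratic sample complexity in the support size at every sufficiently small constant noise rate. In this range, populations on strings of weight at most one are essentially the hardest.

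Three questions remain. The first is the largest noise rate at which the exponent in total variation equals two, which lies between $\delta_0$ and $1/4$. The second is whether the term $\log^6k$ can be removed. The third is whether the quadratic rate can be attained in polynomial time.

# Appendix

## A Sign Statistics with Optimal Variance

**Proof of Lemma 2.2.** It suffices to treat one coordinate. Let $Q_0,Q_1$ be the desired laws on $\{0,1\}^4$ for source bits $0$ and $1$. Since $\delta/\tau^3\le\tau$, every atom of either law has probability at least $\delta$, and hence at most $1-\delta$. Thus
$$
M_0=\frac{(1-\delta)Q_0-\delta Q_1}{1-2\delta},\qquad M_1=\frac{(1-\delta)Q_1-\delta Q_0}{1-2\delta}
$$
are probability distributions. On observing $z$, draw from $M_z$. The output has the required law because $(1-\delta)M_y+\delta M_{1-y}=Q_y$. ∎

The proof of Lemma 3.1 uses Möbius inversion on one dyadic range of weights at a time. In this way, each string contributes only monomials of degree at least half its weight.

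**Lemma A.1 (Isolating the Empty Set).** Let $\mathcal F$ be a family of subsets of $[n]$ containing $\emptyset$. There is a polynomial $Q=\sum_Sq_St^S$ such that:

1. $Q(\emptyset)=1$, and $Q(y)=0$ for every other $y\in\mathcal F$;
2. $|q_S|\le81^{|S|}$;
3. if $q_S\ne0$, then some $y\in\mathcal F$ satisfies $S\subseteq y$ and $|y|\le2|S|$.

*Proof.* For $w=1,2,4,\dots$, we construct $Q_w$ of degree less than $w$, with coefficients bounded by $9^{w-1}$. It will satisfy properties 2 and 3, and property 1 for $|y|<w$. Start with $Q_1=1$.

Given $Q_w$, set $\phi(y)=-Q_w(y)$ for $y\in\mathcal F$ with $w\le|y|<2w$, and set $\phi=0$ on all other subsets of $[n]$. Then $|\phi(y)|\le2^{|y|}9^{w-1}$. Let $\mathcal D$ consist of all subsets of those $y\in\mathcal F$ with $|y|<2w$. Define
$$
\phi_S=\sum_{U\subseteq S}(-1)^{|S\setminus U|}\phi(U),\qquad Q_{2w}=Q_w+\sum_{S\in\mathcal D}\phi_St^S.
$$
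For $y\in\mathcal F$ with $|y|<2w$, all subsets of $y$ lie in $\mathcal D$. Möbius inversion gives $Q_{2w}(y)=Q_w(y)+\phi(y)$, so property 1 holds for these $y$.

We have $\phi_S=0$ when $|S|<w$. The new monomials therefore have degrees in $[w,2w)$, are distinct from the old ones, and satisfy property 3. Their coefficients obey
$$
|\phi_S|\le3^{|S|}9^{w-1}\le9^{2w-1}\le81^{|S|}.
$$
This completes the induction. Take $Q=Q_w$ with $w>n$. ∎

**Proof of Lemma 3.1.** Replacing $t_i$ by $1-t_i$ changes derivatives only by signs, so we may assume $c=\emptyset$. For each $u\in A$ with $|u|=b$, let $Q^u$ be given by Lemma A.1 for the family $\{y\setminus u:y\in A,\ y\supseteq u\}$. It involves only variables outside $u$. Set
$$
P=\sum_{u\in A,\ |u|=b}h(u)\,t^u\,Q^u(t)=\sum_Sp_St^S.
$$
On $A$, the polynomial $t^uQ^u$ is the indicator of $u$. Hence $P=h$ on $A$. Lemma A.1 also gives
$$
|p_S|\le2^{|S|}81^{|S|-b}=2^b\,162^{|S|-b},
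$$
and shows that $p_S\ne0$ only if some $y\in A$ satisfies $y\supseteq S$ and $|y|\le2|S|-b$.

Fix $x$ with $|x|=b$. For such a pair $S,y$,
$$
d(x,y)=b+|y|-2|x\cap y|\le2|S|-2|x\cap S|=2|S\setminus x|.\tag{3}
$$
For any $U\subseteq[n]$,
$$
\partial_UP(x)=\sum_{U\subseteq S\subseteq U\cup x}p_S.
$$
This sum has at most $2^b$ terms. In each of them $S\setminus x=U\setminus x$, so $|S|-b\le|U\setminus x|$. It follows that $|\partial_UP(x)|\le4^b162^{|U\setminus x|}$. By (3), the derivative vanishes unless $W=U\setminus x$ satisfies $W\subseteq y\setminus x$ and $|W|\ge d(x,y)/2$ for some $y\in A$.

There are $2^b$ choices of $U\cap x$, and $2a\cdot162^2\le2^{16}a<1$. Therefore
$$
V_{2a}(P;x)\le32^b\sum_{y\in A}\ \sum_{\substack{W\subseteq y\setminus x\\|W|\ge d(x,y)/2}}(2^{16}a)^{|W|}\le32^b\sum_{y\in A}\big(2^9\sqrt a\big)^{d(x,y)}.
$$
Finally, $2^9\sqrt a=1/K$. ∎

**Proof of Lemma 3.2.** Place $x$ in $A_r$ if $r$ is the least positive integer with $|A\cap B(x,r)|\ge K^{-r}N$. For $x\in A_r$, we have $|A\cap B(x,r-1)|\le K^{1-r}N$. This follows from minimality when $r>1$ and is trivial when $r=1$. The remaining strings contribute at most $K^{-r}N$ to the sum, which proves the first claim.

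For a nonempty level, let $C_r$ be a maximal subset of $A_r$ with pairwise distances greater than $2r$. The balls of radius $r$ around its points are disjoint, so $|C_r|\le K^r$. Let $c_r(z)$ be a point of $C_r$ nearest to $z$.

Fix $x\in A_r$. By maximality, some $c_0\in C_r$ has $d(x,c_0)\le2r$. Consider $c\in C_r$ with $D=d(x,c)>4r$. Let $F$ count the flips of $Z_1$ among the $D$ coordinates where $x$ and $c$ differ. Then
$$
d(Z_1,c)-d(Z_1,c_0)\ge D-2r-2F.
$$
Thus $c$ can be selected only if $F>D/4$, which has probability at most $2^D\tau^{D/4}\le(16\tau)^r$. A union bound over $C_r$ gives failure probability at most $(16K\tau)^r\le1/2$. ∎

**Proof of Lemma 3.3.** We prove the statement for polynomials with values in a real Hilbert space, with $|\cdot|$ denoting its norm.

*One variable.* Let $\eta$ be centered, with $|\eta|\le2$ and $\mathbb E\eta^2\le a^2/16$. We claim that, for vectors $u,w$ not both zero,
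$$
\mathbb E\frac1{|u+\eta w|^2+a|w|^2}\le\frac1{|u|^2+\frac a2|w|^2}.\tag{4}
$$
Put $X=|u+\eta w|^2+a|w|^2$, $D=|u|^2+a|w|^2$ and $\Delta=X-D$. Then $X,D>0$ and $\mathbb E\Delta\ge0$. Since $\Delta=\eta\langle w,2(u+\eta w)-\eta w\rangle$, the Cauchy–Schwarz inequality gives
$$
\Delta^2\le4\eta^2|w|^2\big(|u+\eta w|+|w|\big)^2\le\frac8a\,\eta^2|w|^2X.
$$
Now use the identity $1/X=1/D-\Delta/D^2+\Delta^2/(D^2X)$. With $s=\frac a2|w|^2$, it yields
$$
\mathbb E\frac1X\le\frac{D+s}{D^2}\le\frac1{D-s},
$$
which is (4).

*Several variables.* We induct on $n$, the case $n=0$ being trivial. Write $\hat Z_2=y+\eta$ and $P=F+(t_n-y_n)G$, where $F,G$ depend on the first $n-1$ variables. Primes denote restriction to these variables. Then
$$
V_a(P;y+\eta)=V_a\big((F+\eta_nG,\ \sqrt a\,G);\ y'+\eta'\big),
$$
where the pair is a nonzero polynomial with values in the direct sum of two copies of the Hilbert space. The formula $\|F\|_*^2=V_{a/2}(F;y')$ defines a Hilbert norm on multi-affine polynomials. Conditionally on $\eta_n$, the induction hypothesis gives
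$$
\mathbb E_{\eta'}\frac1{V_a(P;y+\eta)}\le\frac1{\|F+\eta_nG\|_*^2+a\|G\|_*^2}.
$$
By (1), we may apply (4) in this norm. The resulting denominator is $\|F\|_*^2+\frac a2\|G\|_*^2=V_{a/2}(P;y)$. ∎

**Proof of Theorem 3.4.** Take the levels and maps from Lemma 3.2. For each nonempty level $r$ and each $b\in\{0,\dots,4r\}$, apply Lemma 3.1 with center $c_r(Z_1)$ to
$$
h(x)=g(x)\,\mathbf 1\{x\in A_r,\ d(x,c_r(Z_1))=b\}.
$$
Call the resulting polynomial $P_{r,b}$. Define
$$
\Theta_r=4KN\,64^{-r},\qquad I_{r,b}=\mathbf 1\{V_a(P_{r,b};\hat Z_2)\le\Theta_r\},\qquad\Phi=\sum_{r,b}I_{r,b}\,P_{r,b}(\hat Z_3).
$$
Since $\sum_{r\ge1}(4r+1)8^{-r}=39/49<1$,
$$
\sum_{r,b}\sqrt{\Theta_r}\le2\sqrt{KN}=2^{14}\sqrt N.\tag{5}
$$
We condition on $Z_1$, which fixes all the polynomials, and average over $Z_1$ at the end of each step.

*The mean.* Let $x\in A_r$ and $b=d(x,c_r(Z_1))$. If $b>4r$, all the polynomials vanish at $x$, and the conditional mean is zero. Otherwise only $P_{r,b}$ is nonzero at $x$. By (2) and independence, the conditional mean is then $g(x)\mathbb P_x(I_{r,b}=1)$. Lemmas 3.1 and 3.2 give
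$$
\mathbb E_xV_a(P_{r,b};\hat Z_2)\le V_{2a}(P_{r,b};x)\le32^{4r}\cdot2K^{1-r}N=\Theta_r/2.
$$
Hence $\mathbb P_x(I_{r,b}=1)\ge1/2$ by Markov's inequality. The event $b\le4r$ has probability at least $1/2$, which proves claim 1.

*The second moment at an arbitrary string.* Lemma 3.3 and Markov's inequality imply, for every $y$,
$$
\mathbb P_y(I_{r,b}=1)\,V_{a/2}(P_{r,b};y)\le\Theta_r.\tag{6}
$$
This also holds if $P_{r,b}=0$. Let $v$ be the coordinate variance of $\hat Z_3$. By (1), $v\le a/2$ and $v\le2\delta/\tau^3$. Thus (2) and (6) give $\mathbb E_y[I_{r,b}P_{r,b}(\hat Z_3)^2]\le\Theta_r$. The triangle inequality in $L^2$ and (5) prove claim 3.

*The second moment on $A$.* Omitting the term $S=\emptyset$ from the energy gives
$$
\mathbb E_x\big(P_{r,b}(\hat Z_3)-P_{r,b}(x)\big)^2=\sum_{S\ne\emptyset}v^{|S|}|\partial_SP_{r,b}(x)|^2\le\frac{2v}a\,V_{a/2}(P_{r,b};x).
$$
For $x\in A$, we also have $\sum_{r,b}|P_{r,b}(x)|\le1$. Combining these facts with (5) and (6),
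$$
(\mathbb E_x\Phi^2)^{1/2}\le1+2^{14}\sqrt{2vN/a}\lesssim\sqrt{1+\delta N}.
$$
This proves claim 2. ∎

**Proof of Corollary 3.5.** Let $A$ be the union of the supports. Let $g$ be the sign of $\pi-\pi'$, with ties resolved arbitrarily, and let $\Phi=\Phi_{A,g}$. If $p,p'$ are the laws of the split sample under $\pi,\pi'$, then
$$
\tfrac14\|\pi-\pi'\|_1\le\mathbb E_\pi\Phi-\mathbb E_{\pi'}\Phi\le H(p,p')\big(2\mathbb E_\pi\Phi^2+2\mathbb E_{\pi'}\Phi^2\big)^{1/2}.
$$
Data processing gives $H(p,p')\le H(T_\delta\pi,T_\delta\pi')$, and the inequality follows.

For optimality, let $\pi$ be the point mass at $0$ and let $\pi'$ be uniform on $e_1,\dots,e_{k-1}$. Their $\ell_1$ distance is $2$. By (9) below, $\chi^2(T_\delta\pi'\|T_\delta\pi)\le1/(\delta(k-1))$. Hence $H^2\le\min\{2,2/(\delta k)\}\le4/(1+\delta k)$. ∎

## B Sample Complexity Upper Bounds

**Proof of Proposition 3.6.** Fix once and for all a statistic from Theorem 3.4 for every labeled set on every set of coordinates. Given $(A,g)$, choose fewer than $N$ coordinates on which the strings of $A$ remain distinct [3]. They can be found greedily, since adding a coordinate that separates two identified strings increases the number of projections. We discard all other coordinates. Set
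$$
\lambda=\lceil\log_2N\rceil,\qquad\gamma=\frac1{3\lambda},\qquad L=6\lambda^2,\qquad\rho=44L\lambda,\qquad R=2L\rho.
$$

*The tree.* Each node holds a nonempty subset of $A$, and the root holds $A$. A node holding $E$ is a leaf if $E$ has diameter less than $R$. Otherwise, choose $x,x'\in E$ and a set $J$ of $R$ coordinates on which they differ. Define the affine function
$$
s(t)=\sum_{i\in J}\big(x_i+(1-2x_i)t_i\big),
$$
so that $s(x)=0$ and $s(x')=R$. Let $u_j$, $o_j$ and $w_j$ count the $y\in E$ for which, respectively,
$$
s(y)\le2(j-1)\rho,\qquad2(j-1)\rho<s(y)<2j\rho,\qquad s(y)\ge2j\rho.
$$
For $1\le j\le L$, we have $u_j,w_j\ge1$, $u_{j+1}\ge u_j+o_j$ and $w_{j-1}\ge w_j+o_j$. Some such $j$ satisfies
$$
o_j\le\gamma\min\{u_j,w_j\}.\tag{7}
$$
Indeed, otherwise
$$
N^2\ge\prod_{j=1}^L\frac{u_{j+1}}{u_j}\cdot\frac{w_{j-1}}{w_j}>(1+\gamma)^L\ge2^{\gamma L}\ge N^2.
$$
For this $j$, the left child holds $\{y\in E:s(y)<2j\rho\}$ and the right child holds $\{y\in E:s(y)>2(j-1)\rho\}$. Both are nonempty proper subsets of $E$, so the construction terminates.

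*The size of the tree.* Drop the index $j$, and suppose by symmetry that $u\le w$. Then $u+o\le2|E|/3$. With $\kappa=1/\lambda$, convexity gives $(2/3)^\kappa\le1-\gamma$. By (7),
$$
(u+o)^{1+\kappa}+(w+o)^{1+\kappa}\le|E|^\kappa\big((1-\gamma)(u+o)+w+o\big)\le|E|^{1+\kappa}.
$$
The leaf sets therefore have total size at most $N^{1+\kappa}\le2N$. In particular, there are fewer than $2N$ internal nodes.

*The statistic.* Starting at the root, move left if $s(\hat Z_0)\le(2j-1)\rho$, and right otherwise. On reaching a leaf holding $E$, restrict to the coordinates on which $E$ is not constant. Output the statistic of Theorem 3.4 for this restriction of $(E,g)$.

Let $y\in A$ be the source. At any internal node, Hoeffding's inequality gives
$$
\mathbb P_y\big(|s(\hat Z_0)-s(y)|\ge\rho\big)\le2e^{-\rho^2/R}=2e^{-22\lambda}.
$$
If none of these events occurs, the leaf reached contains $y$. The probability of reaching a leaf that does not contain $y$ is thus at most $4Ne^{-22\lambda}\le\beta$, where $\beta=2^{-18}/N$. Since $Z_0$ is independent of the other copies, Theorem 3.4 yields
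$$
g(y)\,\mathbb E_y\Phi\ge\frac{1-\beta}4-2^{14}\beta\sqrt N\ge\frac18,\qquad\mathbb E_y\Phi^2\lesssim1+\delta N+\beta N\lesssim1+\delta N.
$$

*Counting.* Let $\mathcal T$ consist of all statistics obtained in this way. The retained coordinates can be chosen in at most $(n+1)^N$ ways, and the shape of the tree in $2^{O(N)}$ ways. An internal node is specified by $J$, $x|_J$ and $j$, which takes $O(R\log N)$ bits.

At a leaf holding $E$, fix $x\in E$. For each $y\in E$, record $g(y)$ and the list of pairs $(i,y_i)$ with $y_i\ne x_i$. Each list has fewer than $R$ entries. Together, the lists determine the nonconstant coordinates and the restriction of $(E,g)$ to them. All leaves are therefore specified by $O(NR\log N)$ bits. Since $R\lesssim\log^5N$, the bound on $|\mathcal T|$ follows. ∎

**Proof of Theorem 3.7.** Take $\mathcal T$ from Proposition 3.6 with $N=2k$. Split each sample by Lemma 2.2. Form $q$ blocks of $\ell$ samples, where $q$ is the least odd integer with $q\ge8\log(3|\mathcal T|)$. For $\Phi\in\mathcal T$, let $M(\Phi)$ be the median of its block averages.

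Call a distribution $\nu$ on at most $k$ strings *consistent* if
$$
|M(\Phi)-\mathbb E_\nu\Phi|\le2\sqrt{\mathbb E_\nu\Phi^2/\ell}\qquad\text{for all }\Phi\in\mathcal T.\tag{8}
$$
The estimator returns a consistent distribution $\hat\pi$ if there is one, and an arbitrary distribution otherwise.

By Chebyshev's inequality, each block average is within $2\sqrt{\mathbb E_\pi\Phi^2/\ell}$ of $\mathbb E_\pi\Phi$ with probability at least $3/4$. By Hoeffding's inequality, the median fails to be so with probability at most $e^{-q/8}$. Hence $\pi$ is consistent with probability at least $2/3$.

On this event, apply Proposition 3.6 to the union of the supports of $\pi$ and $\hat\pi$, labeled by the sign of $\pi-\hat\pi$. For the resulting $\Phi$, applying (8) to both distributions gives
$$
\tfrac18\|\pi-\hat\pi\|_1\le\mathbb E_\pi\Phi-\mathbb E_{\hat\pi}\Phi\lesssim\sqrt{(1+\delta k)/\ell}.
$$
It suffices to take $\ell\asymp(1+\delta k)/\varepsilon^2$. The total number of samples $q\ell$ satisfies the first bound.

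If a set $A$ containing the support is given, consider only distributions on $A$ and use the family $\{\Phi_{A,g}:g\in\{-1,1\}^A\}$. Then $q\lesssim k$, which gives the second bound. ∎

## C Lower Bounds and Minimax Rates

**Proof of Theorem 3.8.** Let $P_0$ be the law of a noisy copy of $0$. A noisy copy of $e_i$ has density $1+\xi_i$ with respect to $P_0$. This density equals $\Lambda=(1-\delta)/\delta$ when $z_i=1$, and $1/\Lambda$ when $z_i=0$. Under $P_0$, the $\xi_i$ are independent and
$$
\mathbb E\xi_i=0,\qquad\omega:=\mathbb E\xi_i^2=\frac{(1-2\delta)^2}{\delta(1-\delta)}\le\frac1\delta.\tag{9}
$$

*Unknown support.* Put $j=k-1$. Choose $j$ disjoint blocks of $M=\lfloor n/j\rfloor\ge n/(2j)$ coordinates. Let $S$ contain one independent uniform coordinate from each block. Let $\pi_S$ give mass $1-3\varepsilon$ to $0$ and mass $3\varepsilon/j$ to each $e_i$ with $i\in S$. Then $T_\delta\pi_S$ has density $1+(3\varepsilon/j)\sum_{i\in S}\xi_i$.

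For $m$ samples, let $\bar P=\mathbb E_S(T_\delta\pi_S)^{\otimes m}$ and $u=9m\varepsilon^2\omega/j^2$. If $S'$ is an independent copy of $S$, then $|S\cap S'|$ is binomial with parameters $j$ and $1/M$. Therefore
$$
1+\chi^2(\bar P\|P_0^{\otimes m})=\mathbb E\Big(1+\frac{9\varepsilon^2\omega}{j^2}|S\cap S'|\Big)^m\le\mathbb Ee^{u|S\cap S'|}\le\exp\Big(\frac{j(e^u-1)}M\Big).
$$
A successful estimate of $\pi(0)$ distinguishes $\bar P$ from $P_0^{\otimes m}$ with both error probabilities at most $1/3$. Their total variation distance is then at least $1/3$, so their $\chi^2$ divergence is at least $4/9$. Since $\log(13/9)>1/3$,
$$
u\ge\log\Big(1+\frac M{3j}\Big)\ge\log\Big(1+\frac n{6k^2}\Big).
$$
Using $j\ge k/2$, we conclude that
$$
m\ge\frac{k^2}{36\,\omega\,\varepsilon^2}\log\Big(1+\frac n{6k^2}\Big).\tag{10}
$$
Together with (9), this is the first bound.

*Known support.* We use Assouad's method. Decreasing $k$ by one if necessary, assume that $k$ is even. Take $n=k$ and $\alpha=10\varepsilon\le1/2$. For $\theta\in\{-1,1\}^{k/2}$, set
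$$
\pi_\theta(e_{2i})=\frac{1+\alpha\theta_i}k,\qquad\pi_\theta(e_{2i-1})=\frac{1-\alpha\theta_i}k.
$$
The density of $T_\delta\pi_\theta$ with respect to $P_0$ is at least $\Lambda|z|/(2k)$. Changing $\theta_i$ changes this density by at most $(2\alpha\Lambda/k)\mathbf 1\{z_{2i}\ne z_{2i-1}\}$. If $X$ is binomial with parameters $k-2$ and $\delta$, the $\chi^2$ divergence between two such neighbors is therefore at most
$$
\frac{4\alpha^2\Lambda^2}{k^2}\cdot\frac{2k}\Lambda\cdot2\delta(1-\delta)\,\mathbb E\frac1{1+X}\le\frac{16\alpha^2}k\min\Big\{1,\frac1{(k-1)\delta}\Big\}\le\frac{48\alpha^2}{k+\delta k^2}.
$$
Suppose that $m\le(k+\delta k^2)/(2400\alpha^2)$. By Pinsker's inequality, the laws of $m$ samples from neighbors are within total variation distance $1/10$. For uniform $\theta$, any estimate of $\theta_i$ is then wrong with probability at least $9/20$.

Now estimate $\theta_i$ by the sign of $\hat\pi(e_{2i})-\hat\pi(e_{2i-1})$. Each wrong sign contributes at least $2\alpha/k$ to $\|\hat\pi-\pi_\theta\|_1$. For a successful estimator, the expected fraction of wrong signs is thus at most $1/3+\varepsilon/\alpha=13/30<9/20$. This contradiction proves the second bound. ∎

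**Proof of Theorem 3.9.** If $\delta\ge1/k$, then $k+\delta k^2\le2\delta k^2$. If $n\ge k^3$, then
$$
\log\Big(1+\frac n{6k^2}\Big)\ge\log\Big(1+\frac{n^{1/3}}6\Big)\gtrsim\log n.
$$
All three statements now follow from Theorems 3.7 and 3.8. ∎

## D An Extension to Gaussian Noise

**Proof of Corollary 3.11.** Thresholding each coordinate at $1/2$ produces independent bit flips with probability
$$
\delta\le e^{-1/(8\sigma^2)}\le e^{-450}<2^{-580}=\delta_0.
$$
The upper bound follows from Theorem 3.7.

For the lower bound, let $P_0$ be the law of $\sigma G$, and let $1+\xi_i$ be the density of $e_i+\sigma G$ with respect to $P_0$. Under $P_0$, the $\xi_i$ are independent and centered, with variance $\omega=e^{1/\sigma^2}-1$. The derivation of (10) uses only these properties, so it applies with this value of $\omega$. ∎
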